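# A Short Proof of the Structure Theorem for Partitionable Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dafermos and McKelvey showed that a continuous function on a product of finite-dimensional convex sets with nonempty interiors is partitionable exactly when it is a separable function plus an antisymmetric linear one. We prove this theorem, at full strength, by subtracting two instances of the defining identity. The resulting equation yields both the linear part and its antisymmetry. No induction or auxiliary theorem is needed. For closed feasible sets, we also give a short proof of their theorem that a partitionable function is coercive exactly when its partitions are.

**Key Words.** Variational inequalities, partitionable functions, antisymmetric matrices, coercivity.

## 1. Introduction

An equilibrium of a transportation network or a system of markets can often be described as a solution of a variational inequality, that is, as a point $\bar x$ of a closed convex set $K\subseteq\mathbb R^n$ such that

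$$F(\bar x)^T(x-\bar x)\ge 0,\qquad \forall x\in K.$$

The variables usually come in blocks, such as flows and prices. Dafermos and McKelvey (Ref. 1) called the state function $F$ partitionable when the expression $[F(x)-F(y)]^T(x-y)$ splits into a sum of expressions of the same kind, one for each block. Their examples include the traffic model of Dafermos and Nagurney (Ref. 2) and the spatial price model of Friesz *et al.* (Ref. 3).

Their main result, Theorem 2.1 of Ref. 1, says that the blocks of a partitionable function can interact only through an antisymmetric linear map. Their proof, the only earlier one known to us, is an induction on the number of blocks. Each step separates the variables in two components of $F$, shows that the cross terms are affine, and compares the two resulting matrices.

We instead subtract the partitions from $F$ at the outset. The remainder $G$ satisfies $[G(x)-G(y)]^T(x-y)=0$, a condition in which the blocks no longer appear. Such functions are the equiprojective vector fields of kinematics, and it is classical that on $\mathbb R^n$ they are affine with antisymmetric linear part (see, e.g., Ref. 4). For the same fact in monotone operator theory, see Shugart (Ref. 5, Lemma 2.3), who refers for a proof to Bianchi, Hadjisavvas, and Schaible (Ref. 6, Proposition 1.3). Testing such a field against the vertices of a simplex is also a familiar device in the study of rigid motions. We claim neither the fact nor the device as new.

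Our contribution is the reduction to $G$ and an economical way to finish from there, without quoting the classical fact. The usual elementary proof of that fact normalizes to $G(0)=0$, polarizes to obtain $G(x)^Ty=-x^TG(y)$, and then verifies linearity. Here a single subtraction, carried out directly on $K$, produces a matrix whose rows are the negatives of its columns.

Section 2 contains the structure theorem. Section 3 treats coercivity, the subject of the other long proof in Ref. 1. Section 4 gives two examples, the second of which shows that one step of the original structure proof needs further justification.

## 2. Structure of Partitionable Functions

Throughout, $K=\prod_{i=1}^m K_i\subseteq\mathbb R^n$, where each $K_i\subseteq\mathbb R^{n_i}$ is convex and has nonempty interior. These are the assumptions of Ref. 1. We write $x_i$ and $F_i$ for the $i$th blocks of a vector $x$ and a function $F$. Given functions $f_i:K_i\to\mathbb R^{n_i}$, we write $f(x)$ for the vector with blocks $f_i(x_i)$, and likewise for other letters.

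**Definition 2.1.** A continuous function $F:K\to\mathbb R^n$ is partitionable of order $m$ if there are continuous functions $h_i:K_i\to\mathbb R^{n_i}$, called partitions of $F$, such that

$$[F(x)-F(y)]^T(x-y)=\sum_{i=1}^m[h_i(x_i)-h_i(y_i)]^T(x_i-y_i),\qquad\forall x,y\in K. \tag{1}$$

In our notation, the right-hand side of (1) is $[h(x)-h(y)]^T(x-y)$.

**Theorem 2.1.** A continuous function $F:K\to\mathbb R^n$ is partitionable of order $m$ if and only if there are functions $f_i:K_i\to\mathbb R^{n_i}$ and constant real $n_i\times n_j$ matrices $M_{ij}$, $1\le i<j\le m$, such that, on $K$,

$$F_i(x)=f_i(x_i)+\sum_{j>i}M_{ij}x_j-\sum_{j<i}M_{ji}^Tx_j,\qquad i=1,\ldots,m. \tag{2}$$

Whenever (2) holds, the $f_i$ are partitions of $F$, called its principal partitions.

**Proof.** For sufficiency, note that (2) reads $F(x)=f(x)+Mx$ with $M^T=-M$. Hence the $f_i$ are continuous, and since $(x-y)^TM(x-y)=0$, Eq. (1) holds with $h=f$. This also proves the last assertion.

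For necessity, let the $h_i$ be partitions of $F$, and put $G=F-h$. Then (1) becomes

$$G(x)^T(x-y)=G(y)^T(x-y),\qquad\forall x,y\in K. \tag{3}$$

Let $e_1,\ldots,e_n$ be the standard basis of $\mathbb R^n$. Choose an interior point $a$ of $K$ and $\varepsilon>0$ such that all the points $a^k=a+\varepsilon e_k$ lie in $K$. Subtracting (3) at $y=a^k$ from (3) at $y=a$ gives

$$\varepsilon\,e_k^TG(x)=[G(a)-G(a^k)]^Tx+c_k,\qquad\forall x\in K, \tag{4}$$

where $c_k=G(a^k)^Ta^k-G(a)^Ta$ is a constant. Thus $G(x)=Ax+b$ on $K$, where the $k$th row of $A$ is

$$[G(a)-G(a^k)]^T/\varepsilon=[A(a-a^k)]^T/\varepsilon=-(Ae_k)^T.$$

That is, $A^T=-A$. In blocks, $A_{ij}=-A_{ji}^T$, so the equation $F(x)=h(x)+Ax+b$ is (2) with

$$M_{ij}=A_{ij},\qquad f_i(x_i)=h_i(x_i)+A_{ii}x_i+b_i. \qquad\square$$

The proof of necessity uses neither continuity nor convexity, and it needs (1) only for the $n+1$ values $y=a,a^1,\ldots,a^n$.

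## 3. Coercivity of Partitionable Functions

We now reprove Theorem 3.3 of Ref. 1. As in that paper, coercivity is defined on closed sets. This section does not depend on Theorem 2.1.

**Definition 3.1.** A function $F:C\to\mathbb R^d$ on a closed convex set $C\subseteq\mathbb R^d$ is coercive if, for some $z\in C$,

$$[F(x)-F(z)]^T(x-z)/\|x-z\|\to+\infty,\qquad\text{as }\|x\|\to\infty,\ x\in C. \tag{5}$$

The condition is vacuous when $C$ is bounded, and it does not depend on the choice of norm.

The idea is to replace the quotient in (5) by a difference, which splits over the blocks. This reformulation of superlinear growth is standard in convex analysis; compare the treatment of supercoercive functions by Bauschke and Combettes (Ref. 7). We include its proof.

**Theorem 3.1.** Let $K$ be closed, and let $F:K\to\mathbb R^n$ be partitionable with partitions $h_1,\ldots,h_m$. Then $F$ is coercive if and only if every $h_i$ is coercive.

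**Proof.** For a continuous function on a closed set $C$, condition (5) holds if and only if, for every $c>0$, the function

$$x\mapsto[F(x)-F(z)]^T(x-z)-c\|x-z\| \tag{6}$$

is bounded below on $C$. Indeed, (5) makes (6) nonnegative outside a compact subset of $C$, and continuity bounds (6) on that subset. Conversely, a lower bound for (6) makes the lower limit of the quotient in (5) at least $c$.

Now fix $z\in K$, and give $\mathbb R^n$ the norm $\|x\|=\sum_i\|x_i\|$. By (1), the function (6) equals

$$\sum_{i=1}^m\Big\{[h_i(x_i)-h_i(z_i)]^T(x_i-z_i)-c\|x_i-z_i\|\Big\}.$$

The variables $x_i$ range independently over the closed sets $K_i$, so this sum is bounded below if and only if each term is. Hence $F$ satisfies (5) at $z$ if and only if each $h_i$ satisfies (5) at $z_i$. Since the $z_i$ can also be chosen independently, the theorem follows. $\square$

## 4. Examples

The first example is the spatial price model of Ref. 3, in the form discussed in Ref. 1. Let $q\ge0$ be the arc flows, $\pi\ge0$ the prices, and $N$ the incidence matrix of the network. With continuous cost, supply, and demand functions $t$, $S$, and $D$, the state function is

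$$F(q,\pi)=\begin{bmatrix}t(q)+N^T\pi\\ S(\pi)-D(\pi)-Nq\end{bmatrix}.$$

This has the form (2) with $M_{12}=N^T$. By Theorem 2.1, $t$ and $S-D$ are partitions of $F$. By Theorem 3.1, $F$ is coercive exactly when both of them are.

The second example concerns the necessity proof in Ref. 1. That proof applies (1) to points differing only in their first block, and infers from the resulting equation that $F_1(x_1,x_2)-F_1(y_1,x_2)$ is independent of $x_2$. This equation alone does not suffice when $n_1\ge2$. On $\mathbb R^2\times\mathbb R$, take

$$F_1(x)=x_2Jx_1,\qquad F_2(x)=0,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

Then (1) holds with $h=0$ whenever $x$ and $y$ differ in only one block, yet

$$F_1(x_1,x_2)-F_1(y_1,x_2)=x_2J(x_1-y_1)$$

depends on $x_2$. This function is not partitionable, so the theorem itself is unaffected. The example shows that any proof must use pairs of points differing in more than one block. Equation (4) does so, because $x$ ranges over all of $K$.
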